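# Nash Welfare in Multi-objective Reinforcement Learning: Tight Bounds in the Number of Users

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider maximizing the expected Nash Social Welfare of the return in a tabular multi-objective Markov decision process with $n$ users. Fan, Peng, Tian and Fain proved that this problem is APX-hard. They asked which approximation factors are achievable, and whether the growth of cost with $n$ is inherent. We determine the cost of multiplicative approximation up to a constant in the exponent. Apart from a fixed polynomial in the input size and the effective horizon, a $(1-\epsilon)$-optimal policy can be computed in time $(n/\epsilon)^{O(n)}$, and in time $(1/\epsilon)^{O(n)}$ when transitions are deterministic. Both bounds are optimal under the randomized Exponential Time Hypothesis. With stochastic transitions, time $n^{\Omega(n)}$ is needed even for approximation factor $2^{n^{0.99}}$. Under that hypothesis, stochastic environments are therefore strictly harder than deterministic ones.

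## 1 Introduction

Imagine a health authority that lets a software agent route a mobile clinic among several villages. Roads close and demand shifts at random. At the end of the season, the authority wants every village to have been served well. It is not enough that every village would have been served well on average over seasons that never happened.

A natural objective is the expected geometric mean of the service that the villages receive, that is, the expected Nash Social Welfare (NSW). Fan, Peng, Tian and Fain [4] studied this objective and proved it APX-hard, even in deterministic environments. Their theorem excludes polynomial-time approximation within one small constant. It does not say what a good approximation costs.

The obvious algorithm records the reward each user has accumulated, to some precision. Its running time has the size of the environment in the base and the number of users in the exponent. We show that the size of the environment can be removed from the base, and we identify what must remain there. The answer depends on whether transitions are random.

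### 1.1 Contributions and Outline

Let $N$ be the input length plus the effective horizon $\lceil 1/(1-\gamma)\rceil$. Every polynomial below has degree independent of $n$ and $\epsilon$. Sections 2 to 4 give background and state the problem. We then prove the following.

1. In Section 5.1 we strengthen the hardness theorem of [4] (Theorem 5.2). Under the randomized Exponential Time Hypothesis, for every fixed $\delta\in(0,1)$, approximation within $2^{n^{1-\delta}}$ is impossible in time $n^{o(n)}\mathrm{poly}(N)$. Accuracy $\epsilon$ requires a factor $(1/\epsilon)^{\Omega(n)}$, even in deterministic environments.
2. In Section 5.2 we compute a $(1-\epsilon)$-optimal policy in time $(n/\epsilon)^{O(n)}\mathrm{poly}(N)$ (Theorem 5.5). Rewards may be arbitrary nonnegative rationals written in binary. Both $n^{O(n)}$ and $(1/\epsilon)^{O(n)}$ match the lower bounds.
3. In Section 5.3 we reduce the time to $(1/\epsilon)^{O(n)}\mathrm{poly}(N)$ for deterministic environments (Theorem 5.10), which again matches the lower bounds.

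## 2 Related Work

The reduction in [4] starts from Lee's APX-hardness result for indivisible goods [8]. That allocation problem has a constant-factor approximation [3], so the reduction cannot give more than a constant gap. For public goods, Garg, Kulkarni and Murhekar [5] showed that it is NP-hard to tell zero NSW from positive NSW. Theorem 5.2(a) is this known observation in our setting, and we include it only for completeness. Exact optimization of general single-trajectory objectives is NP-hard [12, 16]. The welfare of the *expected* return [2, 17] is a different objective.

The closest algorithmic work is by Peng, Tian and Fain [14]. For horizon $H$ they obtain additive error $\epsilon$ in time $O(|\mathcal S|^2|\mathcal A|(nH^2/\delta_\epsilon)^n)$, where $\delta_\epsilon$ is the modulus of uniform continuity of the welfare function. For NSW, $\delta_\epsilon\le\epsilon^n$. Geometric rounding in the style of [13] gives multiplicative error in time $(N/\epsilon)^{O(n)}$. In both bounds the degree of the polynomial grows with $n$. Welfare Q-Learning [4] has no approximation guarantee, and we do not use its convergence analysis. To our knowledge, no fixed-parameter approximation scheme for expected NSW was known, nor any separation between the two kinds of environment.

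We borrow several tools. Splitting a formula among players and testing consistency with a code comes from distributed PCPs [1, 7]. Permutations are a standard source of $n^{\Omega(n)}$ lower bounds for exact problems [9]. Unbiased rounding to a geometric grid is Morris's approximate counter [11]. Lemma 5.7 is a robust form of the duality between tropical hypersurfaces and subdivisions of polytopes [10]. Lemma 5.11 uses the method of mixtures [15].

## 3 Preliminaries

**Multi-objective Markov Decision Process.** A MOMDP has finite sets $\mathcal S$ of states and $\mathcal A$ of actions, and a start state $s_0$. It has transition probabilities $\mathcal P(s'\mid s,a)$, rewards $\mathbf R(s,a)\in\mathbb Q_{\ge0}^n$, and a discount factor $\gamma\in(0,1)$. The available actions may depend on the state. All data are rational and listed explicitly in binary. The environment is *deterministic* if every transition probability is $0$ or $1$. Policies may be randomized and history dependent. The return is
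$$\mathbf G=\sum_{t\ge0}\gamma^t\,\mathbf R(s_t,a_t).$$

**Complexity hypothesis.** By ETH we mean the randomized Exponential Time Hypothesis, in the form given by the sparsification lemma [6]: there is $c_0>0$ such that no bounded-error algorithm decides 3-SAT with $m$ clauses in time $O(2^{c_0m})$.

We write $[n]=\{1,\dots,n\}$. The indicator vector of $S\subseteq[n]$ is $\mathbf 1_S$, the coordinatewise product is $\odot$, and $\log$ has base $2$.

## 4 Problem Formulation

### 4.1 Expected Nash Social Welfare

Let
$$\mathrm{NSW}(x)=\Big(\prod_{i=1}^n x_i\Big)^{1/n},\qquad \mathrm{OPT}=\sup_\pi\mathbb E_\pi[\mathrm{NSW}(\mathbf G)].$$
A policy is *$\rho$-approximate* if its value is at least $\mathrm{OPT}/\rho$. It is *$(1-\epsilon)$-optimal* if its value is at least $(1-\epsilon)\mathrm{OPT}$. An algorithm is given the MOMDP and returns a policy that acts arbitrarily after some finite time. Its running time includes one execution of the policy up to that time.

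*Example (Remembering a ranking).* Suppose the users have accumulated $B,B^2,\dots,B^n$ in some order, where $B$ is large. The agent may now give $B^n$ to each of $j$ users, and it should pick the $j$ poorest. If $j$ is known in advance, it need only remember one of at most $2^n$ sets. If $j$ is drawn at the last moment, it must remember one of $n!$ rankings. This is the source of our separation.

### 4.2 Reduction to a Finite Horizon

A *finite instance* has a horizon $H$ and rewards $r_t(s,a)\ge\mathbf 1$ for $0\le t<H$. Its objective is $\mathbb E[\mathrm{NSW}(\mathbf 1+\sum_t r_t(s_t,a_t))]$.

**Lemma 4.1.** *Let $\epsilon\in(0,1/2]$. In time $\mathrm{poly}(N,\log(1/\epsilon))$ one can construct a finite instance, with the same transitions, such that every $(1-\epsilon')$-optimal policy for it is $(1-\epsilon'-2\epsilon)$-optimal for the MOMDP.*

*Proof.* Scale the rewards into $[0,1]$. If $\mathrm{OPT}=0$, every policy is optimal, so assume $\mathrm{OPT}>0$. Let $p$ be the least positive transition probability and $r_{\min}$ the least positive reward entry.

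Take a shortest path of positive probability on which every user is paid. At most $n$ of its steps pay some user for the first time. No state repeats within the stretch leading to each such step, since otherwise a loop could be removed. The path thus has at most $n|\mathcal S|$ steps, and
$$\mathrm{OPT}\ge\omega:=r_{\min}(p\gamma)^{n|\mathcal S|}.$$

Put $U=1+1/(1-\gamma)$ and $\Delta=(\epsilon\omega/(2U))^n$. Choose $H=\mathrm{poly}(N,\log(1/\epsilon))$ with $\gamma^H/(1-\gamma)\le\Delta$. Keep the first $H$ discounted rewards, and give each user an extra $\Delta/(H+1)$ initially and at every step.

The old and new returns lie in $[0,U]^n$ and differ by at most $\Delta$ in each coordinate. Their welfares differ by at most $(nU^{n-1}\Delta)^{1/n}\le\epsilon\omega$. So the value of every policy changes by at most $\epsilon\,\mathrm{OPT}$, which gives the guarantee. Finally, multiply all rewards by $(H+1)/\Delta$. ∎

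In a finite instance, let $Y=\sum_{u=t}^{H-1}r_u(s_u,a_u)$ be the reward still to come from state $s$ at time $t$. Define
$$V_t(s,y)=\max_\pi\mathbb E_\pi[\mathrm{NSW}(y+Y)].$$
This function is monotone in $y$ and satisfies $V_t(s,2y)\le2V_t(s,y)$. For every action $a$,
$$\sum_{s'}\mathcal P(s'\mid s,a)\,V_{t+1}(s',y+r_t(s,a))\le V_t(s,y).\tag{1}$$

## 5 Optimizing Welfare

We prove the lower bounds first and then give the two algorithms that match them. Notation introduced in a subsection is local to it.

### 5.1 Hardness

For permutations $\sigma,\sigma'$ of $[b]$, let $\mathrm{agr}(\sigma,\sigma')$ be the fraction of $j\in[b]$ with $\sigma^{-1}([j])=\sigma'^{-1}([j])$.

**Lemma 5.1.** *Let $b\ge256$ be even and let $k=\lceil8\ell/(b\log b)\rceil$. In time $2^{O(\ell+b\log b)}$ one can assign a $k$-tuple of permutations of $[b]$ to every string in $\{0,1\}^\ell$, so that the tuples of distinct strings satisfy*
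$$\prod_{i=1}^k\mathrm{agr}(\sigma_i,\sigma_i')\le2^{-k/2}.$$

*Proof.* We use the Gilbert–Varshamov greedy argument. Fix $\sigma$. Suppose the set $J$ of levels at which $\sigma'$ agrees with $\sigma$ has more than $b/2$ elements. Since $b\in J$, the set $J$ cuts $[b]$ into $|J|$ intervals, each preserved by $\sigma'\sigma^{-1}$. Given $J$, there are thus at most $(b-|J|+1)!\le(b/2)!$ choices of $\sigma'$. The fraction of $\sigma'$ with $\mathrm{agr}(\sigma,\sigma')>1/2$ is therefore at most
$$2^b(b/2)!/b!\le(8/b)^{b/2}.$$

If two tuples violate the claimed inequality, more than $k/2$ of their coordinates have agreement above $1/2$. So the fraction of tuples that conflict with a fixed tuple is at most $2^k(8/b)^{bk/4}\le b^{-bk/8}\le2^{-\ell}$. A greedy pass through the $(b!)^k$ tuples finds $2^\ell$ that do not conflict. ∎

**Theorem 5.2.** *Assume ETH. There is $c>0$ such that, for every fixed rational $\gamma\in(0,1)$, none of the following algorithms exists.*

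*(a) A $\rho$-approximation for deterministic environments in time $2^{cn}\mathrm{poly}(N)$, for any constant $\rho$.*

*(b) An algorithm that, given $\epsilon$, finds a $(1-\epsilon)$-optimal policy for deterministic environments in time $F(n)(1/\epsilon)^{cn}\mathrm{poly}(N)$, for any function $F$.*

*(c) A $2^{n^{1-\delta}}$-approximation for general environments in time $n^{c\delta n}\mathrm{poly}(N)$, for any constant $\delta\in(0,1)$.*

*Proof.* Take $c=c_0/1000$, and let $\varphi$ be a 3-CNF formula with $m$ clauses. Our environments are layered and end in a terminal state with zero reward. We cancel discounting by dividing the rewards of layer $t$ by $\gamma^t$.

*Part (a).* Create one user per clause. The agent sets the variables one at a time, and each choice pays $1$ to the clauses it satisfies. The welfare is in $[1,3]$ for a satisfying assignment and is $0$ otherwise. If $\varphi$ is satisfiable, a $\rho$-approximate policy produces a satisfying assignment with probability at least $1/(3\rho)$. Since $n=m$, this contradicts ETH.

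*Splitting the formula.* Parts (b) and (c) share a first phase. Let $\kappa$ be a large constant. Split the variables evenly into $\kappa$ groups, and do the same with the clauses. The agent makes $2\kappa$ successive *moves*.

- For a variable group, it chooses an assignment to those variables.
- For a clause group, it chooses a truth value for every variable occurrence in those clauses, so that each clause is satisfied.

Each move has at most $8^{\lceil m/\kappa\rceil}$ options, which are the actions of one state.

Classify the occurrences by their variable group and clause group. Cut each class into as few *chunks* of size at most $\ell=\lceil3m/\kappa^2\rceil$ as possible. There are at most $2\kappa^2$ chunks. After padding with zeros, each chunk receives a string $u\in\{0,1\}^\ell$ from one variable move and a string $v\in\{0,1\}^\ell$ from one clause move. Call the moves *consistent* if $u=v$ for every chunk. Consistent moves exist exactly when $\varphi$ is satisfiable.

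In both constructions below, the size $N$ and the construction time are $2^{O(m/\kappa)}$ for large $m$, with an absolute implied constant. Given a supposed algorithm, we fix $\kappa$ so large that its $\mathrm{poly}(N)$ factor and the construction time are $O(2^{c_0m/2})$.

*Part (b).* Put $L=2^\ell$ and read strings as integers in $[0,L)$. Give each chunk two users, so $n\le4\kappa^2$. The move that fixes $u$ pays them $(u,L-u)$. The move that fixes $v$ pays them $(L-v,v)$. The product of their returns is $L^2-(u-v)^2$.

Consistent moves have welfare $L$. All other moves have welfare at most $L(1-1/(nL^2))$. Set $\epsilon=1/(2nL^2)$. If $\varphi$ is satisfiable, a $(1-\epsilon)$-optimal policy moves consistently with probability at least $1/2$. Since $n$ is bounded, $F(n)(1/\epsilon)^{cn}=O(2^{24cm})$. This contradicts ETH.

*Part (c).* Let $b$ be an even integer between $m^{\delta/2}$ and $m^{2\delta/3}$, and take $k$ and the code from Lemma 5.1. Give each chunk $k$ *gadgets*, one per coordinate of the code. A gadget has $b$ left users, $b$ right users and one normalizing user. For large $m$,
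$$n\le6\kappa^2kb\le\frac{300\,m}{\delta\log m}\le m.\tag{2}$$

Set $B=2^{nk+1}$ and $\mu_i=1+B^{b-i}$. For a gadget, let $\sigma$ and $\sigma'$ be its coordinates in the codewords of $u$ and $v$. The move that fixes $u$ pays $B^{\sigma(i)}$ to left user $i$. The move that fixes $v$ pays $B^{\sigma'(i)}$ to right user $i$.

After the moves, the gadgets are tested one at a time. The environment draws a fresh uniform $j\in[b]$, and the agent then chooses $T\subseteq[b]$ with $|T|=j$. The left and right users indexed by $T$ each receive $B^b$. The normalizing user receives $B^{-b(b+1)}\prod_{i\le j}\mu_i^{-2}$. A test has $b+1$ states and at most $2^b$ actions per state, and every reward has $\mathrm{poly}(m)$ bits.

The product of the returns in the gadget is
$$\frac{\prod_{i\in T}\mu_{\sigma(i)}}{\prod_{i\le j}\mu_i}\cdot\frac{\prod_{i\in T}\mu_{\sigma'(i)}}{\prod_{i\le j}\mu_i}.$$
Say that the test *passes* if $T=\sigma^{-1}([j])=\sigma'^{-1}([j])$. In that case the product is $1$. Otherwise it is at most $2/B$, because $\mu_i/\mu_{i+1}\ge B/2$. So the welfare is $1$ if all tests pass, and at most $2^{-k}$ if some test fails.

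If $\varphi$ is satisfiable, then $\mathrm{OPT}=1$. After inconsistent moves, some chunk has $u\ne v$. By Lemma 5.1, its $k$ tests all pass with probability at most $2^{-k/2}$, whatever the agent does. The conditional expected welfare is then at most $2^{1-k/2}$.

Let $\rho=2^{n^{1-\delta}}\le2^{m^{1-\delta}}$. Since $k=\Omega(m^{1-2\delta/3}/\log m)$, we have $2^{1-k/2}\le1/(2\rho)$ for large $m$. On a satisfiable formula, a $\rho$-approximate policy therefore moves consistently with probability at least $1/(2\rho)$. Running it $O(\rho)=2^{o(m)}$ times decides satisfiability with bounded error. By (2), $n^{c\delta n}\le2^{300cm}$, so the total time is $O(2^{c_0m})$. This contradicts ETH. ∎

### 5.2 Stochastic Environments

Our algorithm, *Merged Value Iteration*, runs dynamic programming over accumulated rewards with two modifications.

1. Accumulated rewards are rounded randomly to a geometric grid.
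2. Two grid vectors are merged when, against every continuation, their welfares are nearly proportional. They may be very far apart. The constant of proportionality becomes a weight on the transition.

We work with a finite instance and assume that $1/\epsilon\ge10$ is an integer. Put
$$q=\lceil\epsilon^{-1}\ln(12nH/\epsilon)\rceil,\qquad\eta=\frac1{2q^2},\qquad\beta=1+\frac{\eta}{2n}.$$
Let $K$ be the least integer with $\beta^K\ge2^{n+3}(4H)^nH/\epsilon$. Then $K=\mathrm{poly}(n,1/\epsilon,\log H)$.

The *grid* consists of the integer powers of $\beta^n\le1+\eta$. For $z\in\mathbb Z^n$, write $x(z)=(\beta^{nz_i})_{i\in[n]}$. To *round* a positive number is to replace it by one of its two neighboring grid points, with probabilities that preserve its mean. Coordinates of a vector are rounded independently.

We first need a crude estimate of what the future can offer each set of users.

**Lemma 5.3.** *In time $2^{O(n)}\mathrm{poly}(N,1/\epsilon)$ one can compute integers $c_S=c_S(t,s)$, for all $t<H$, $s\in\mathcal S$ and $S\subseteq[n]$, such that*
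$$\beta^{c_S}\le\max_\pi\mathbb E_\pi\Big[\prod_{i\notin S}Y_i^{1/n}\Big]\le(4H)^n\beta^{c_S}.$$

*Proof.* Let $\bar r_{t,i}(s,a)$ be the largest power of two that is at most $r_{t,i}(s,a)^{1/n}$. Set $C_\emptyset(H,s)=1$, and set $C_T(H,s)=0$ for $T\ne\emptyset$. For $t<H$, set
$$C_T(t,s)=\max_{a,\;T'\subseteq T}\ \prod_{i\in T'}\bar r_{t,i}(s,a)\sum_{s'}\mathcal P(s'\mid s,a)\,C_{T\setminus T'}(t+1,s').$$
This is the best value of $\mathbb E\prod_{i\in T}\bar r_{t_i,i}$ when the agent also selects, online, one time $t_i$ for each $i\in T$. Hence $1\le C_T\le\max_\pi\mathbb E\prod_{i\in T}Y_i^{1/n}$.

Conversely, $Y_i^{1/n}\le2\sum_u\bar r_{u,i}$. Expanding the product of these sums over $i\in T$ gives at most $H^n$ terms, each with expectation at most $C_T$. So the maximum is at most $(2H)^nC_T$. Take $c_S=\lfloor\log_\beta C_{[n]\setminus S}\rfloor$. ∎

**Definition 5.4.** Fix $t<H$ and $s$. For $z\in\mathbb R^n$, let
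$$h_S(z)=c_S+\langle\mathbf 1_S,z\rangle,\qquad f(z)=\max_Sh_S(z),\qquad g_S(z)=f(z)-h_S(z).$$
We call $g_S(z)$ the *gap* of $S$. The *signature* of $z\in\mathbb Z^n$ at $(t,s)$ is the list $(\min\{g_S(z),K\})_{S\subseteq[n]}$.

> **Algorithm 1: Merged Value Iteration**
>
> 1. Compute the integers $c_S(t,s)$. Create the root node $(0,s_0,\mathbf 0)$.
> 2. For $t=0,\dots,H-1$, go through every node $(t,s,z)$, action $a$, successor $s'$, and outcome $x(\hat z)$ of rounding $x(z)+r_t(s,a)$.
>    - If $t+1<H$ and some existing node $(t+1,s',z')$ has the same signature at $(t+1,s')$ as $\hat z$, link to it with weight $\beta^{f(\hat z)-f(z')}$.
>    - Otherwise, link to a new node $(t+1,s',\hat z)$ with weight $1$.
> 3. Give each node $(H,s,z)$ the value $\mathrm{NSW}(x(z))$. Give each earlier node the maximum, over actions, of the expected product of link weight and successor value.
> 4. Return the policy that tracks its node, draws the roundings itself, and plays a maximizing action.

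**Theorem 5.5.** *For every MOMDP and $\epsilon\in(0,1/2]$, a $(1-\epsilon)$-optimal policy can be computed in time $(n/\epsilon)^{O(n)}\mathrm{poly}(N)$.*

We prove the theorem through four lemmas.

#### 5.2.1 Merging

**Lemma 5.6 (Merging is accurate).** *Let $z,z'$ have the same signature at $(t,s)$, and let $w=\beta^{f(z)-f(z')}$. For $\theta\in[1/2,2]^n$, put $y=\theta\odot x(z)$ and $y'=\theta\odot x(z')$. Every policy from $(t,s)$ satisfies*
$$\mathbb E\,\big|\mathrm{NSW}(y+Y)-w\,\mathrm{NSW}(y'+Y)\big|\le\frac\epsilon H\,V_t(s,y).$$
*In particular, $wV_t(s,y')\le(1+\epsilon/H)V_t(s,y)$.*

*Proof.* Define random vectors $A,A'$, indexed by $S\subseteq[n]$, by
$$A_S=\prod_{i\in S}y_i^{1/n}\prod_{i\notin S}Y_i^{1/n},\qquad A'_S=w\prod_{i\in S}(y_i')^{1/n}\prod_{i\notin S}Y_i^{1/n}.$$
Expanding the products shows that $\mathrm{NSW}(y+Y)=\|A\|_n$ and $w\,\mathrm{NSW}(y'+Y)=\|A'\|_n$. These two norms differ by at most $\|A-A'\|_1$.

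If $g_S(z)<K$, then $g_S(z')=g_S(z)$, which gives $A_S=A'_S$ exactly. For every other $S$, both gaps are at least $K$. Lemma 5.3 then bounds each of $\mathbb EA_S$ and $\mathbb EA'_S$ by $2(4H)^n\beta^{f(z)-K}$. Hence
$$\mathbb E\|A-A'\|_1\le2^{n+2}(4H)^n\beta^{f(z)-K}.$$
Applying Lemma 5.3 to a set of gap zero gives $V_t(s,y)\ge\beta^{f(z)}/2$. The choice of $K$ finishes the proof. ∎

A signature has $2^n$ entries, but few signatures can occur.

**Lemma 5.7 (Counting signatures).** *For any integers $(c_S)$, the points of $\mathbb Z^n$ have at most $(n+K)^{O(n)}$ signatures.*

*Proof.* Let $D_L(z)=\{\mathbf 1_S:g_S(z)\le L\}$, and put $K'=K+3n(n+1)+n$. Call $z\in\mathbb Z^n$ *rigid* if $D_{K'}(z)$ affinely spans $\mathbb R^n$.

*Step 1: there are few rigid points.* For each rigid $z$, choose a full-dimensional simplex with vertices in $D_{K'}(z)$. Let $\Delta_z$ consist of its points whose barycentric coordinates are all at least $1/(2n+2)$. This is a copy of a lattice simplex scaled by $1/2$. So $\Delta_z\subseteq[0,1]^n$ has volume at least $2^{-n}/n!$.

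Suppose $p\in\Delta_z\cap\Delta_{z'}$. Write $p=\sum_j\lambda_j\mathbf 1_{S_j}=\sum_j\lambda'_j\mathbf 1_{S'_j}$ in the two simplices. The affine functions $h=\sum_j\lambda_jh_{S_j}$ and $h'=\sum_j\lambda'_jh_{S'_j}$ both have gradient $p$, so their difference is constant. Since $h'(z)\le f(z)\le h(z)+K'$, we have $h'\le h+K'$ everywhere. Therefore
$$\sum_j\lambda_j\,g_{S_j}(z')=f(z')-h(z')\le f(z')-h'(z')+K'\le2K'.$$

Each $g_{S_j}(z')$ is thus an integer in $[0,4(n+1)K']$. These $n+1$ integers determine $z'$, since the $\mathbf 1_{S_j}$ are affinely independent. So no point $p$ lies in more than $(4(n+1)K'+1)^{n+1}$ of the sets $\Delta_{z'}$. Comparing volumes, the number of rigid points is at most
$$2^n\,n!\,(4(n+1)K'+1)^{n+1}.$$

*Step 2: every signature has a short description relative to a rigid point.* Fix $z\in\mathbb Z^n$, and let $K_j=K+3nj$. The affine hulls of $D_{K_0}(z),\dots,D_{K_{n+1}}(z)$ are nonempty and nested. So for some $0\le j\le n$, the sets $D_{K_j}(z)$ and $D_{K_{j+1}}(z)$ have the same affine hull $E$.

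Choose $S_0$ with $g_{S_0}(z)=0$. Consider the polyhedron of all $v\in\mathbb R^n$ such that
$$h_{S_0}(v)-h_S(v)=g_S(z)\quad(\mathbf 1_S\in E),\qquad h_{S_0}(v)-h_S(v)\ge K_{j+1}\quad(\mathbf 1_S\notin E).$$
It contains $z$, and its constraint normals span $\mathbb R^n$, so it has a vertex $v$. At $v$ the set $S_0$ still attains the maximum in $f$, so the left-hand sides are the gaps $g_S(v)$.

The tight constraints at $v$ have rank $n$. Also, $E$ is spanned by $D_{K_j}(z)\subseteq D_{K_{j+1}}(v)$. It follows that $D_{K_{j+1}}(v)$ affinely spans $\mathbb R^n$.

Let $\bar z=\lfloor v\rfloor$. Passing from $v$ to $\bar z$ changes every difference $h_S-h_{S'}$, and hence every gap, by at most $n$. So $\bar z$ is rigid. Moreover, $D_{K_j+n}(\bar z)$ contains $D_{K_j}(z)$ and contains no point outside $E$. Thus the pair $(\bar z,j)$ determines $E$.

Fix, as a function of $E$, an affine basis $\mathbf 1_{T_0},\dots,\mathbf 1_{T_d}$ of $E$. Each integer $h_{T_i}(z)-h_{T_0}(z)$ equals the same difference at $v$, so it is within $n$ of the difference at $\bar z$. This leaves at most $(2n+1)^n$ possibilities for these $d$ integers.

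By linearity, they determine $h_S(z)-h_{T_0}(z)$ for all $\mathbf 1_S\in E$. Since $\mathbf 1_{S_0}\in E$, they determine the gaps of all these sets. Every other gap exceeds $K$. So the number of signatures is at most $(n+1)(2n+1)^n$ times the number of rigid points. ∎

#### 5.2.2 Accuracy

The grid is too coarse to allow a separate rounding loss at each of the $H$ steps. The next lemma lets us avoid that loss.

**Lemma 5.8 (Rounding).** *Let $x$ be a grid point, let $y,r>0$, and let $\hat x$ be the rounding of $x+r$. Put $\theta=y/x$ and $\theta'=(y+r)/\hat x$. Then*
$$\mathbb E[(\theta')^{q}]\le\theta^{q}+2,\qquad\mathbb E[(\theta')^{-q}]\le\theta^{-q}+2.$$

*Proof.* Let $\mu=r/(x+r)$ and $\xi=\hat x/(x+r)$. Then $\mathbb E\xi=1$ and $\xi\in[(1+\eta)^{-1},1+\eta]$. The variance of $\hat x$ is the product of the distances from $x+r$ to its two grid neighbors. These distances are at most $r$ and $\eta(x+r)$, so $\operatorname{Var}\xi\le\eta\mu$.

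On the range of $\xi$, the second derivatives of $\xi^{\pm q}$ are at most $q(q+1)(1+\eta)^{q+2}\le4q^2$. Taylor's theorem gives $\mathbb E\xi^{\pm q}\le1+\mu$.

We have $\theta'=((1-\mu)\theta+\mu)/\xi$. By convexity,
$$\mathbb E[(\theta')^q]\le(1+\mu)\big((1-\mu)\theta^q+\mu\big)\le\theta^q+2.$$

If $y\ge x$, then $1/\theta'\le\xi$, so $\mathbb E[(\theta')^{-q}]\le2$. If $y<x$, put $\nu=r/(y+r)\ge\mu$. Then $1/\theta'=((1-\nu)\theta^{-1}+\nu)\xi$, and the same calculation applies with $\nu$ in place of $\mu$. ∎

A *strategy* in the graph built by Algorithm 1 chooses actions from the full history, including rounding outcomes. Its *graph payoff* $X$ is the product of the traversed weights and the value of the final node. A strategy is also a randomized policy in the finite instance, and every policy is a strategy.

**Lemma 5.9 (Simulation).** *For every node $(t_0,s,z)$ and every strategy from it,*
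$$\big|\mathbb EX-\mathbb E\,\mathrm{NSW}(x(z)+Y)\big|\le10\epsilon V,\qquad\text{where }V=V_{t_0}(s,x(z)).$$

*Proof.* We use backward induction on $t_0$. The case $t_0=H$ is trivial.

Let $x_t$ be the grid vector of the node at time $t$. Let $\hat x_{t+1}$ be the rounding of $x_t+r_t$, where $r_t=r_t(s_t,a_t)$. Let $w_t$ be the product of the weights traversed by time $t$. Define a comparison process by $y_{t_0}=x_{t_0}$, $\theta_{t_0}=\mathbf 1$, and
$$\theta_{t+1,i}=\frac{y_{t,i}+r_{t,i}}{\hat x_{t+1,i}},\qquad y_{t+1}=\theta_{t+1}\odot x_{t+1}.$$
Thus $y_t$ adds rewards exactly, but is rescaled together with $x_t$ at each merge.

Let $\tau$ be the first time at which $\theta_t\notin[e^{-\epsilon},e^\epsilon]^n$, and let $\mathcal B$ be the event that such a time exists. Outside $\mathcal B$, put $\tau=H$. For all $t\le\tau$ we have $\theta_t\in[1/2,2]^n$. This is because adding a reward moves each ratio toward $1$, and rounding changes it by a factor of at most $1+\eta$. So Lemma 5.6 applies to every merge up to and including time $\tau$.

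*The event $\mathcal B$ carries little value.* Define
$$F_t=w_tV_t(s_t,y_t),\qquad\hat F_{t+1}=w_tV_{t+1}(s_{t+1},y_t+r_t),$$
$$\Phi_t=\sum_i(\theta_{t,i}^q+\theta_{t,i}^{-q})+4n(H-t).$$
Condition on the history at a time $t<\tau$ and on the action $a_t$. Lemma 5.6 gives $F_{t+1}\le(1+\epsilon/H)\hat F_{t+1}$, and (1) gives $\mathbb E\hat F_{t+1}\le F_t$. Lemma 5.8 gives $\mathbb E\Phi_{t+1}\le\Phi_t$.

The variable $\hat F_{t+1}$ depends only on the next state, and $\Phi_{t+1}$ depends only on the rounding. They are therefore conditionally independent. It follows that $(1+\epsilon/H)^{-t}F_t$ and $(1+\epsilon/H)^{-t}F_t\Phi_t$, stopped at $\tau$, are supermartingales. Since $\Phi_{t_0}\le6nH$,
$$\mathbb EF_{\min(t,\tau)}\le2V\quad\text{for all }t,\qquad\mathbb E[F_\tau\Phi_\tau]\le12nHV.$$
On $\mathcal B$ we have $\Phi_\tau\ge e^{q\epsilon}\ge12nH/\epsilon$. Hence
$$\mathbb E[F_\tau\mathbb 1_{\mathcal B}]\le\epsilon V.\tag{3}$$

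*Merges change the welfare little.* Let $Z_t=w_t\,\mathrm{NSW}(y_t+\sum_{u\ge t}r_u)$. Then $Z_{t_0}=\mathrm{NSW}(x(z)+Y)$. Given the history at time $t+1$, the rest of the strategy is a policy from $(t+1,s_{t+1})$. For $t<\tau$, Lemma 5.6 therefore bounds the conditional expectation of $|Z_{t+1}-Z_t|$ by $(\epsilon/H)\hat F_{t+1}$. When no merge occurs, this difference is zero. Summing over $t$ gives
$$\mathbb E|Z_\tau-Z_{t_0}|\le2\epsilon V.\tag{4}$$

*Comparing $Z_\tau$ with $X$.* Outside $\mathcal B$, we have $Z_\tau=F_\tau$ and $X/F_\tau\in[e^{-\epsilon},e^\epsilon]$. This event contributes at most $2\epsilon\,\mathbb EF_\tau\le4\epsilon V$ to $|\mathbb E[X-Z_\tau]|$.

On $\mathcal B$, we have $\tau>t_0$. Condition on the history at time $\tau$. The conditional expectation of $Z_\tau$ is at most $F_\tau$. By the induction hypothesis and $x_\tau\le2y_\tau$, that of $X$ is at most $2w_\tau V_\tau(s_\tau,x_\tau)\le4F_\tau$. Both variables are nonnegative, so by (3) this event contributes at most $4\epsilon V$.

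Adding (4) gives the total $10\epsilon V$. ∎

*Proof of Theorem 5.5.* Backward induction maximizes $\mathbb EX$ over all strategies. Apply Lemma 5.9 at the root, once to an optimal policy and once to the returned policy. It shows that the returned policy is $(1-20\epsilon)$-optimal for the finite instance. By Lemma 4.1 it is $(1-22\epsilon)$-optimal for the MOMDP. Rescale $\epsilon$.

By Lemma 5.7, each pair $(t,s)$ with $t<H$ has $(n+K)^{O(n)}$ nodes. Each node has at most $2^n|\mathcal S||\mathcal A|$ links. Each node vector arises from an earlier one by adding a reward and rounding, so it has $\mathrm{poly}(N,1/\epsilon)$ bits. All probabilities, weights and terminal values have a common denominator of polynomial length. Exact arithmetic through $H$ layers therefore has polynomial cost per operation.

Finally, $K=\mathrm{poly}(n,1/\epsilon,\log H)$, and $(\ln H)^j\le j!\,H$ for every integer $j\ge0$. Hence $(n+K)^{O(n)}\le(n/\epsilon)^{O(n)}H$. ∎

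### 5.3 Deterministic Environments

**Theorem 5.10.** *For every deterministic MOMDP and $\epsilon\in(0,1/2]$, a $(1-\epsilon)$-optimal policy can be computed in time $(1/\epsilon)^{O(n)}\mathrm{poly}(N)$.*

The algorithm announces a target for each user and checks it with a small random counter. An exchange argument, available because transitions are deterministic, confines the targets of an optimal path to a short list.

Take a finite instance and absorb the initial vector $\mathbf 1$ into $r_0$. Assume that $\lambda=1/\epsilon\ge10$ is an integer. Put $k=\lambda^2+\lambda$, $\alpha=1+\epsilon$ and $D=2n\lambda^2$. Write $x^T=\prod_{i\in T}x_i$, and let $P_T(t,s)$ be the maximum of $Y^T$ over paths from $(t,s)$.

#### 5.3.1 The counter process

A *configuration* at $(t,s)$ consists of:

- disjoint sets $U$ of *waiting* users and $I$ of *active* users;
- a vector $z$ from a list $\mathcal L(t,s,U,I)\subseteq\mathbb Z^I$, giving *targets* $\theta_i=\alpha^{z_i}$;
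- a counter $c_i\in\{0,\dots,k\}$ for each $i\in I$.

The lists are defined below. When $I=\emptyset$, the list contains just the empty vector. At time $H$, only $U=I=\emptyset$ is allowed.

A *move* chooses an action, with reward $r$ and successor $s'$. It also chooses sets $U'\subseteq U$ and $I'\subseteq(U\cup I)\setminus U'$, and a vector $z'\in\mathcal L(t+1,s',U',I')$ that agrees with $z$ on $I\cap I'$. Newly active users start with counter $0$.

Next, independently for each $i\in I\cup I'$, the number $kr_i/\theta_i$ is rounded without bias to a neighboring integer. The result is added to $c_i$, which is capped at $k$. Using the updated counters, the move earns the factor
$$\prod_{i\in I'\setminus I}\theta_i^\lambda\ \prod_{i\in U\setminus(U'\cup I')}r_i^\lambda\ \prod_{i\in I\setminus I'}\mathbb 1[c_i=k].$$

The payoff $X$ is the product of all factors. The *value* of a configuration is the maximum of $\mathbb EX$ from it. Let $Q_T(t,s)$ be the value of the configuration with $U=T$ and $I=\emptyset$.

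> **Algorithm 2: Target Value Iteration**
>
> Give the configurations at time $H$ the value $1$. For $t=H-1,\dots,0$ and each state $s$:
>
> 1. Compute every $Q_T(t,s)$ from the values at time $t+1$. Set $b_T=\lfloor\log_\alpha Q_T(t,s)^{1/\lambda}\rfloor$.
> 2. For all disjoint $U$ and $I\ne\emptyset$, use linear programming to find $v\in\mathbb R^I$ such that
> $$\Big|\sum_{i\in J}v_i-(b_{U\cup J}-b_U)\Big|\le D\quad\text{for all }J\subseteq I.\tag{5}$$
> Let $\mathcal L(t,s,U,I)$ contain the integer vectors within $\ell_1$ distance $4D$ of $v$. If (5) is infeasible, leave the list empty.
> 3. Compute the values of all configurations at $(t,s)$.

Any two solutions of (5) are within $\ell_1$ distance $4D$. To see this, take $J$ to be the coordinates where their difference is positive, and then those where it is negative. So the list contains every integer solution of (5). Its size is at most $2^n\binom{4D+2n}{n}=\lambda^{O(n)}$.

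#### 5.3.2 Accuracy

**Lemma 5.11 (Counters cannot be exploited).** *Every strategy that starts with $U=T$ and $I=\emptyset$ satisfies $\mathbb E[X/(Y^T)^\lambda]\le e^n$. In particular, $Q_T\le e^nP_T^\lambda$.*

*Proof.* Define
$$\psi(c,m)=\frac{k^\lambda}{(\lambda-1)!}\int_0^\infty u^{\lambda-1}(1+u)^{c-k}e^{-um}\,du.$$
The gamma and beta integrals give
$$\psi(k,m)=(k/m)^\lambda,\qquad\psi(0,0)=\frac{k^\lambda}{(k-1)\cdots(k-\lambda)}\le(1+1/\lambda)^\lambda\le e.$$

Give each $i\in T$ a potential $\Psi_i$. It equals $e$ while $i$ waits. If $i$ leaves $U$ without becoming active, it becomes $1$. If $i$ becomes active, it equals $\psi(c_i,m_i)$, where $m_i$ is the sum of the unrounded increments $kr_i/\theta_i$ so far. It is frozen after the last counter update of $i$.

If $\xi$ is the unbiased integer rounding of $d\ge0$, then for $u\ge0$,
$$\mathbb E(1+u)^\xi=(1+u)^{\lfloor d\rfloor}\big(1+u(d-\lfloor d\rfloor)\big)\le e^{ud}.$$
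Capping a counter only lowers $\psi$. The roundings are independent given the move, so $\prod_i\Psi_i$ is a supermartingale. Its initial value is at most $e^n$.

Suppose $X>0$. A user who was active ends with $\Psi_i=(k/m_i)^\lambda\ge(\theta_i/Y_i)^\lambda$. Any other user in $T$ contributes $(r_i/Y_i)^\lambda\le1=\Psi_i$ to $X/(Y^T)^\lambda$. So $X/(Y^T)^\lambda\le\prod_i\Psi_i$ at the end. Take expectations. ∎

**Lemma 5.12 (The lists suffice).** *For all $t_0<H$, $s$ and $T$,*
$$Q_T(t_0,s)\ge2^{-n}\big((1-4\epsilon)^nP_T(t_0,s)\big)^\lambda.$$

*Proof.* We use backward induction on $t_0$. At every time $t$ with $t_0<t<H$, the hypothesis and Lemma 5.11 place each $Q_S^{1/\lambda}$ within a factor $2^n$ of $P_S$. So $\alpha^{b_S}$ is within a factor $4^n$ of $P_S$.

Fix a path attaining $P_T(t_0,s)$, and let $g$ be its total reward. The strategy follows this path. For $i\in T$, let $x_i$ be the reward collected from time $t_0$ until just before the current time. User $i$ waits while $x_i\le\epsilon g_i$. It is active while $\epsilon g_i<x_i<(1-\epsilon)g_i$, and is finished afterwards. Its target $\theta_i$ is the largest power of $\alpha$ that is at most $(1-3\epsilon)g_i$. Then $\theta_i\ge(1-4\epsilon)g_i$.

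We check that these targets are listed. Consider a pair $(t,s_t)$ on the path with $t_0<t<H$, and its sets $U,I$. We claim that
$$\epsilon^ng^S\le P_S(t,s_t)\le\epsilon^{-n}g^S\qquad\text{whenever }U\subseteq S\subseteq U\cup I.\tag{6}$$
The lower bound holds because the rest of the path pays each $i\in S$ at least $\epsilon g_i$.

For the upper bound, replace the rest of the path by one attaining $P_S(t,s_t)$. Each $i\in T\setminus S$ has already collected at least $\epsilon g_i$. Optimality of the original path gives $g^T\ge P_S(t,s_t)\,\epsilon^ng^{T\setminus S}$. This proves (6).

Apply (6) with $S=U\cup J$ and with $S=U$, where $J\subseteq I$. It shows that $\theta^J$ is within a factor
$$2^n\cdot\lambda^{2n}\cdot16^n\le4^{\lambda n}\le\alpha^D$$
of $\alpha^{b_{U\cup J}-b_U}$. So the exponents of the targets satisfy (5), and the strategy is legal.

A user who is never active receives at least $(1-2\epsilon)g_i$ in the step where it leaves $U$. Any other user receives at least $(1-2\epsilon)g_i$ in total during its counter updates. The sum of its rounded increments therefore has mean $\mu\ge k/(1-\epsilon)$ and variance at most $\mu$. Since $(\mu-k)^2\ge\epsilon^2\mu^2\ge\mu$, Cantelli's inequality shows that its counter reaches $k$ with probability at least $1/2$.

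The strategy ignores the counters, so these events are independent. With probability at least $2^{-n}$ they all occur, and then $X\ge((1-4\epsilon)^ng^T)^\lambda$. ∎

*Proof of Theorem 5.10.* Let $Q=Q_{[n]}(0,s_0)$, and take the optimal strategy found by Algorithm 2. Reweight its law by $X/Q$. The new law can be sampled step by step: multiply the probability of each counter outcome by the factor earned and the next configuration's value, and divide by the current value. The environment is deterministic, so all of this randomness belongs to the agent. The new law therefore defines a policy $\tilde\pi$.

Lemma 5.11 gives $\mathbb E_{\tilde\pi}[\mathrm{NSW}(Y)^{-\lambda n}]\le e^n/Q$. By Jensen's inequality and Lemma 5.12,
$$\mathbb E_{\tilde\pi}[\mathrm{NSW}(Y)]\ge(Q/e^n)^{1/(\lambda n)}\ge(2e)^{-\epsilon}(1-4\epsilon)\,P_{[n]}(0,s_0)^{1/n}.$$
So $\tilde\pi$ is $(1-6\epsilon)$-optimal for the finite instance. Apply Lemma 4.1 and rescale $\epsilon$.

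Each pair $(t,s)$ has $\lambda^{O(n)}$ configurations. Each configuration has $|\mathcal A|\lambda^{O(n)}$ moves, and each move has at most $2^n$ outcomes. The linear programs have $2^{O(n)}$ constraints. By (5), all target exponents are bounded by $\mathrm{poly}(N,\lambda)$. As in Theorem 5.5, all numbers then have polynomial length. The total time is $\lambda^{O(n)}\mathrm{poly}(N)$. ∎

## 6 Future Work

Our bounds leave the constants in the exponents open. For stochastic environments, they also leave open the cost of factors as large as $2^{\Theta(n)}$. The reduction in Theorem 5.2(c) uses rewards of polynomial bit length but exponentially different sizes, and we do not know the right base when all rewards are small integers. Finally, our algorithms plan in a known model and are polynomial in $1/(1-\gamma)$. It would be interesting to obtain the same dependence on $n$ with a model-free method, or in time polynomial in $\log(1/(1-\gamma))$.
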